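# Nearly Optimal Functional Gradient Boosting of Residual Networks based on Multilevel Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

The method ResFGB of Nitanda and Suzuki (2018) grows a residual network by functional gradient steps. In the basic case of their weak learning condition, with constant $\gamma$, their two generalization guarantees decay as $(\log n)^{-3}$ and $n^{-1/16}$. Under the same condition, we give a variant with error $\tilde O(R^2/(\gamma n))$, where $R/\sqrt n$ bounds the Rademacher complexity of a *single* block. The blocks need not be Lipschitz, nor have finite VC dimension. The variant refits each block on subsamples of geometrically increasing size and stacks the difference of two consecutive fits. We treat every exponent in the weak learning condition and prove lower bounds that match up to logarithmic factors. We also show that some change of algorithm is necessary: the worst-case rate of the original method with a fixed last layer is $n^{-\Theta(\sqrt\gamma)}$.

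## 1. Introduction

Boosting adds weak learners together, and averaging does not increase Rademacher complexity. A residual network feeds the output of its earlier blocks into the next one, and composition can increase complexity at every layer. It is therefore natural to ask whether growing a network by boosting needs more data than growing an ordinary ensemble.

Nitanda and Suzuki (2018), cited below as NS, analyzed this procedure under a weak learning condition with constant $\gamma$, exponent $q$ and slack $\epsilon$. They proved two generalization guarantees.

- Their margin bound (Corollary 1, combined with Theorems 1 and 2) concerns norm-bounded shallow blocks. For $(\epsilon,q)=(0,2)$, the best depth in their rates gives classification error $O((\log n)^{-3})$.
- Their sample-splitting bound (Theorem 4) concerns VC classes of blocks and a fixed last layer. After tuning, it bounds the population functional gradient norm by $\tilde O(\epsilon^{1/(2q)}+n^{-1/(8q)})$.

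In this paper, we determine the optimal rate under this condition up to logarithms. We propose *multilevel ResFGB*. For the logistic loss, its classification error, population gradient norm and expected risk are all

$$
\tilde O\left(\epsilon^{1/q}+\Big(\frac{R^2}{\gamma n}\Big)^{1/(q-1)}\right),\qquad q\ge2,
$$

up to normalization constants (Theorem 2). This covers both block classes of NS, and the method does not need to know $\gamma$, $\epsilon$, $q$ or $R$. No algorithm has a better worst-case classification error, apart from logarithms (Theorem 4). For $q=2$ and $\epsilon=0$, the rate is the same as for additive boosting.

We also obtain the rate $n^{-1/(q+1)}$ for general smooth losses (Theorem 3). For the original method with a fixed last layer, we improve the logarithmic rate to a polynomial one and show that its exponent has order exactly $\sqrt\gamma$ (Theorem 5).

**Related work.** BoostResNet (Huang et al., 2018) has a margin bound involving a product of norms over layers. Nitanda and Suzuki (2020) removed the bad dependence on depth for another residual-like method, under a margin assumption on the distribution. A standard margin assumption is a special case of our setting (Proposition 4).

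Suggala et al. (2020) and Zozoulenko et al. (2025) use sample splitting to bound the excess risk by the complexities of individual blocks, with polynomial factors in the depth. Their weak learning condition is on the population and is not formally comparable with that of NS. Haimovich et al. (2026) treat weak learners that see the current prediction, using Lipschitz covers across rounds. To our knowledge, none of these works gives a rate faster than $n^{-1/2}$ for the classification error of a boosted residual network.

For additive ensembles with edge $\theta$, which corresponds to $\sqrt\gamma$, the rate $\tilde O(R^2/(\theta^2n))$ follows from the margin bound of Srebro et al. (2010). Optimal bounds for binary base classes are due to Larsen and Ritzert (2022) and da Cunha et al. (2026). These results use the convex hull of a fixed class and do not apply to compositions. Sample compression (Littlestone and Warmuth, 1986) does apply, but training each weak learner on a subsample leads to a factor $\theta^{-4}$ (da Cunha et al., 2024).

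Several of our ingredients have precedents. Hanneke et al. (2019) compress real-valued functions by refitting on subsamples. Proposition 2 is a version of the realizable regression bound of Srebro et al. (2010). Telescoping over accuracies is the idea of chaining and multilevel Monte Carlo (Giles, 2008), and Daniely and Granot (2019) trade variance against description length. Our floor on logits resembles fixed share (Herbster and Warmuth, 1998). The new step is to select, at each layer, the level with the largest decrease of the loss per stored example.

## 2. Preliminary

This section fixes the notation and recalls ResFGB.

**Problem setting.** Let $S=(x_i,y_i)_{i=1}^n$ be drawn independently from a distribution $\nu$ on $\mathcal X\times[c]$, where $n,c\ge2$. Put $M=\log(cn)$. The symbols $C,C_0,C_1,\dots$ denote universal constants, and $C$ may change from line to line. All maps and suprema are assumed measurable.

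A predictor is $f=w^\top\phi$ with $\phi:\mathcal X\to\mathbb R^d$. As in Theorem 4 of NS, the last layer $w\in\mathbb R^{d\times c}$ and the initial features $\psi:\mathcal X\to\mathbb R^d$ are fixed in advance. We assume $\sigma^2I\preceq w^\top w\preceq W^2I$ with $\sigma>0$, and write $w^+=w(w^\top w)^{-1}$.

Except in Theorem 3, the loss is $l(f(x),y)=-\log p_f(y|x)$, where $p_f$ is the softmax of $f$. Define

$$
\mathcal L(f)=\mathbb E_\nu\, l(f(X),Y),\quad 
\mathcal E(f)=\mathbb E_\nu[1-p_f(Y|X)],\quad
\Gamma(f)=\mathbb E_\nu\|\partial_\zeta l(f(X),Y)\|_2 .
$$

Their empirical versions carry a subscript $n$. The margin is $m_f(x,y)=f_y(x)-\max_{j\ne y}f_j(x)$, and $\operatorname{err}(f)=\mathbb P_\nu[m_f\le0]$.

At a single example, $g=\partial_\zeta l$ and $r=1-p_f(y|x)=1-e^{-l}$ satisfy

$$
\|g\|_1=2r,\qquad r\le\|g\|_2\le\sqrt2\,r,\qquad l\le(1+l)r. \tag{1}
$$

The population functional gradient is $\nabla_f\mathcal L(f)(x)=\mathbb E[g\mid X=x]$. Markov's and Jensen's inequalities give

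$$
\operatorname{err}(f)\le2\mathcal E(f),\qquad \|\nabla_f\mathcal L(f)\|_{L_1}\le\Gamma(f)\le\sqrt2\,\mathcal E(f). \tag{2}
$$

**Functional gradient.** Let $\mathcal F$ be a class of embeddings $\iota:\mathbb R^d\to\mathbb R^D$. At iteration $t$, put $z_i=\phi_t(x_i)$ and $g_i=\partial_\zeta l(f_t(x_i),y_i)$. ResFGB chooses $\iota_t\in\mathcal F$ and computes

$$
G_t=\frac1n\sum_i g_i\iota_t(z_i)^\top,\qquad A_t=wG_t. \tag{3}
$$

It then sets $\phi_{t+1}=\phi_t-\eta_tA_t\iota_t(\phi_t)$.

The representations built by our method stay in the set

$$
\mathcal Z=\{\psi(x)+w^+(\zeta-w^\top\psi(x)):x\in\mathcal X,\ \zeta\in[-M,0]^c\}.
$$

**Assumption 1.** We have $\|\iota(z)\|_2\le\sqrt K$ for $\iota\in\mathcal F$ and $z\in\mathcal Z$. There is $R\ge1$ such that, for all $m$ and all $z_1,\dots,z_m\in\mathcal Z$,

$$
\mathbb E\sup_{\iota\in\mathcal F}\Big\|\sum_{i=1}^m\xi_i\iota(z_i)\Big\|_2\le R\sqrt{Km},
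$$

where the $\xi_i$ are independent uniform signs.

Both bounded classes studied by NS satisfy this assumption.

- *VC classes.* If each coordinate class has pseudo-dimension at most $d_{\rm VC}$, Dudley's bound and Lemma A give $R=O(\sqrt{Dd_{\rm VC}})$.
- *Shallow networks.* Let $\iota(z)=B\chi(Vz)$, where $\chi$ is an $L_\chi$-Lipschitz activation. Suppose the rows of $V$ have $\ell_1$-norm at most $\Lambda$, and the Euclidean norms of the columns of $B$ sum to at most $\Lambda''$. By Lemma A, the expectation above is at most $\Lambda''(|\chi(0)|+2L_\chi\Lambda\sup_{\mathcal Z}\|z\|_2)\sqrt m$. Here $\sup_{\mathcal Z}\|z\|_2\le\sup\|\psi\|_2+\sqrt cM/\sigma$, so neither the width nor $d$ enters.

## 3. Basic Property of Distilled Functional Gradient

We first explain the idea informally. A block with edge $\theta$ reduces the logarithm of the loss by about $\theta^2$. Describing it to accuracy $\theta$ takes about $R^2/\theta^2$ examples, so storing every block costs about $R^2/\theta^4$.

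Now split the block into increments of decreasing size. Some increment retains nearly the whole edge. A coarse increment is cheap to store. A fine increment is expensive, but its small norm permits a long step. In either case the progress per stored example is about $\theta^2/R^2$. The next three propositions make this precise.

**Descent in a weighted norm.** Given $f$, define a probability distribution and a sign function on $[n]\times[c]$ by

$$
P_f(i,j)=\frac{|g_{ij}|}{2n\mathcal E_n(f)},\qquad \bar g(i,j)=\operatorname{sign}(g_{ij}).
$$

We identify a vector-valued function with its array of values on the sample. The inner product and norm of $L_2(P)$ are written $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$. Let $\operatorname{clip}$ truncate each coordinate to $[-\frac12,\frac12]$, and put

$$
\Pi(\zeta)_j=\max\{\zeta_j-\max_k\zeta_k,\,-M\}.
$$

**Proposition 1.** *For any $f,v:\mathcal X\to\mathbb R^c$ and $P=P_f$,*

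$$
\mathcal L_n(\Pi(f-\operatorname{clip}v))\le\mathcal L_n(f)-2\mathcal E_n(f)\big(\langle\bar g,v\rangle_P-3\|v\|_P^2\big)+\frac1n .
$$

*Moreover, logits in $[-M,0]^c$ satisfy $e^{-M}/2\le l\le2M$ and $l\le3Mr$.*

**Distillation.** Let

$$
\mathcal H=\{U\iota/\sqrt K:\iota\in\mathcal F,\ U\in\mathbb R^{c\times D},\ \|U\|_F\le1\}.
$$

Fix a deterministic least-squares routine $\mathrm{Fit}$. On a list of triples $(z,j,v)$, it returns an element of $\mathcal H$ that minimizes $\sum(h_j(z)-v)^2$ to within $1/(2n)$. Its output depends only on the list.

Given $h\in\mathcal H$, points $z_1,\dots,z_n\in\mathcal Z$ and a distribution $P$ on $[n]\times[c]$, a *distillation of size $m$* is obtained as follows. Draw $m$ pairs $(i,j)$ independently from $P$. Round each value $h_j(z_i)$ to a nearest multiple $v$ of $1/n$, and apply $\mathrm{Fit}$ to the triples $(z_i,j,v)$.

**Proposition 2.** *Let Assumption 1 hold and $m\le2n$. With probability at least $1/2$, a distillation $h'$ of size $m$ satisfies $\|h'-h\|_P^2\le J/m$, where $J=C_0R^2M^3\ge1$.*

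**Choice of level.** Let $Q=\lceil\log_2n\rceil+1$, and let $\mathcal A$ be the set of integer powers of two in $[1/(36n^2),n]$.

**Proposition 3.** *Let $J\ge1$. In an inner product space, let $\|u\|,\|h\|\le1$ and $\theta=\langle u,h\rangle\ge2\sqrt{J/n}$. Suppose $\|h^k-h\|^2\le J2^{-k}$ for $0\le k<Q$. Put $h^{-1}=0$ and $\Delta^k=h^k-h^{k-1}$. Then there are $0\le k<Q$ and $a\in\mathcal A$ such that*

$$
a\langle u,\Delta^k\rangle-3a^2\|\Delta^k\|^2\ge\frac{\theta^2\,2^k}{576Q^2J}.
$$

## 4. Algorithm Description

The method uses the ResFGB block as a teacher and stacks one increment of its distillations.

**Algorithm 1 (Multilevel ResFGB).** The input is $S,\psi,w,\mathcal F$ and $\rho\in(0,1)$.

1. Set $f_0=\Pi(w^\top\psi)$, $\phi_0=\psi+w^+(f_0-w^\top\psi)$ and $s_0=0$.
2. For $t=0,\dots,n-1$:
   - Obtain $\iota_t\in\mathcal F$ and compute $G_t$ by (3). Set $h=G_t\iota_t/(\sqrt K\|G_t\|_F)$, or $h=0$ if $G_t=0$.
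   - For $0\le k<Q$, make $\lceil\log_2(2n^2/\rho)\rceil$ independent distillations of $h$ of size $2^k$, using $P=P_{f_t}$. Let $h^k$ be one closest to $h$ in $\|\cdot\|_P$. Put $\Delta^k=h^k-h^{k-1}$, with $h^{-1}=0$.
   - For each $k$ and $a\in\mathcal A$, let $f^{k,a}=\Pi(f_t-\operatorname{clip}(a\Delta^k\circ\phi_t))$. Choose $(k_t,a_t)$ to maximize
   $$2^{-k}\big(\mathcal L_n(f_t)-\mathcal L_n(f^{k,a})\big).$$
   - Set $f_{t+1}=f^{k_t,a_t}$, $\phi_{t+1}=\phi_t+w^+(f_{t+1}-f_t)$ and $s_{t+1}=s_t+2^{k_t}$.
3. Return $\hat f=f_{\hat t}$, where $\hat t$ minimizes $\mathcal E_n(f_t)+Ms_t/n$.

Since $f_t=w^\top\phi_t$, the increment $\phi_{t+1}-\phi_t$ is a function of $\phi_t$. The output is thus a residual network, and each layer contains at most two embeddings from $\mathcal F$. The loop may be stopped once $Ms_t/n$ exceeds the best value so far of the criterion in step 3.

**Choice of embedding.** The embedding $\iota_t$ may depend arbitrarily on the sample and on earlier iterations. We require only the condition of NS, imposed along the run as in their analysis.

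**Assumption 2.** For constants $\gamma>0$, $\epsilon\ge0$ and $q\ge2$,

$$
\|A_t\|_F^2\ge\gamma\Big(\frac1n\sum_i\|wg_i\|_2\Big)^q-\gamma\epsilon .
$$

The left side equals their kernel norm $\|T_{k_t,n}\partial_\phi\mathcal R_n\|_{k_t}^2$. This is their Assumption 2 with $p=1$, the weakest case their theorems allow. Set

$$
\kappa=\frac{\gamma\sigma^q}{2KW^2},\qquad\epsilon_0=\frac{(2\epsilon)^{1/q}}\sigma .
$$

Since $\|A_t\|_F\le W\|G_t\|_F$ and $\|wg_i\|_2\ge\sigma\|g_i\|_2$, the assumption gives

$$
\Gamma_n(f_t)\ge\epsilon_0\quad\Longrightarrow\quad
\frac1n\sum_i g_i^\top h(z_i)=\frac{\|G_t\|_F}{\sqrt K}\ge\sqrt{\kappa\,\Gamma_n(f_t)^q}. \tag{4}
$$

A margin condition guarantees Assumption 2 before the method is run.

**Proposition 4.** *Let $\psi(x)=(x,0)$, and let $w$ select the last $c$ coordinates. Suppose $m_{f^*}(X,Y)\ge\delta>0$ almost surely, where $f^*$ is a convex combination of elements of $\mathcal H$ that ignore those coordinates. If $\iota_t$ attains at least half the supremum of $\|A_t\|_F^2$ over $\mathcal F$, then Assumption 2 holds with $(\epsilon,q)=(0,2)$ and $\kappa=\delta^2/8$.*

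## 5. Convergence Analysis

We treat the empirical risk first, then generalization, then optimality. The proofs are in the Appendix.

**Empirical risk minimization.** For suitable universal constants $C_1,C_2$, define

$$
\mathcal E_*=\max\left\{\epsilon_0,\Big(\frac{C_1R^2M^8}{\kappa n}\Big)^{1/(q-1)}\right\},\qquad
\beta=\frac{\kappa\,\mathcal E_*^{q-2}}{C_2R^2M^6}.
$$

Let $\tau$ be the first $t<n$ with $\mathcal E_n(f_t)\le\mathcal E_*$, or $\tau=n$ if there is none.

**Theorem 1.** *Let Assumption 1 hold. For every sample, the following is true with probability at least $1-\rho/2$ over the distillations. If Assumption 2 holds at all iterations $t<\tau$, then*

$$
\mathcal L_n(f_t)\le2M\exp(-\beta s_t)\quad(t\le\tau),\qquad s_\tau\le\frac{n\mathcal E_*}M,\qquad\tau<n .
$$

Since $s_t\ge t$, the loss converges linearly until time $\tau$. The bounded-loss hypothesis in Theorem 2 of NS is not needed.

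**Generalization bound.** Our main result follows by combining Theorem 1 with sample compression.

**Theorem 2.** *Let Assumption 1 hold. The following is true with probability at least $1-\rho$ over the sample and the distillations. If Assumption 2 holds at all iterations $t<\tau$, then*

$$
\boxed{\ \mathcal E(\hat f)\le C\left[\frac{(2\epsilon)^{1/q}}\sigma+\left(\frac{KW^2R^2\log^8(cn)}{\gamma\sigma^qn}\right)^{\frac1{q-1}}+\frac{\log(2/\rho)}n\right]\ }
$$

*and the depth satisfies $\hat t\le2n\mathcal E_*/M$. The same bound, with a different $C$, holds for $\operatorname{err}(\hat f)$, $\|\nabla_f\mathcal L(\hat f)\|_{L_1}$ and $\mathcal L(\hat f)/M$.*

**Remark.** (i) For $(\epsilon,q)=(0,2)$, the error is $\tilde O(R^2/(\kappa n))$ and the depth is $\tilde O(R^2/\kappa)$. Under Proposition 4, the error is $\tilde O(R^2/(\delta^2n))$.

(ii) NS also allow $q<2$. In that case $\mathcal E_n^q\ge\mathcal E_n^2$, so the proof applies with the same $\kappa$ and $\epsilon_0$ and with the exponent $1/(q-1)$ replaced by $1$.

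**General smooth losses.** Theorem 4 of NS allows any smooth convex loss with bounded gradient. After rescaling, such a loss satisfies the hypotheses below. Here we modify Algorithm 1 by omitting $\Pi$ and $\operatorname{clip}$, taking $P$ uniform, and using $\Gamma_n$ in place of $\mathcal E_n$ in step 3.

**Theorem 3.** *Let $l\ge0$, and let $\partial_\zeta l$ be $1$-Lipschitz with norm at most $1$. Let Assumption 1 hold with $\mathcal Z=\mathbb R^d$. With probability at least $1-\rho$, if Assumption 2 holds along the run, then*

$$
\|\nabla_f\mathcal L(\hat f)\|_{L_1}\le C\left[\epsilon_0+\Big(\frac{cR^2M^6(1+\mathcal L_n(f_0))}{\kappa n}\Big)^{\frac1{q+1}}+\frac{\log(2/\rho)}n\right].
$$

**Lower bound.** The dependence of Theorem 2 on $n,\gamma,R,\epsilon$ is optimal up to logarithms, for every $q\ge2$.

**Theorem 4.** *Let $q\ge2$, $0<\gamma\le5^{-q}$, $\epsilon\in[0,1]$, $R\ge1$ and $n\ge2$. There is a class $\mathcal F$ satisfying Assumption 1, with $c=2$ and $K=W=\sigma=1$, that has the following property. For every learning algorithm, with output $\hat f$, there is a distribution under which both statements below hold simultaneously with probability at least $1/4$.*

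1. *Whatever the current logits are, some $\iota\in\mathcal F$ satisfies Assumption 2.*
2. $\displaystyle\operatorname{err}(\hat f)\ge\frac{\epsilon^{1/q}}{80}+\frac1{6400}\min\Big\{1,\Big(\frac{R^2}{\gamma n}\Big)^{1/(q-1)}\Big\}.$

**The original method.** Finally, consider ResFGB itself with fixed $w$, $\phi_0=\mathrm{id}$ and $\|x\|_2\le\Lambda_\infty$. Let the embeddings be the shallow networks of Section 2, with $\chi(0)=0$ and $\|\iota\|_2\le\sqrt K$ everywhere. Take $(\epsilon,q)=(0,2)$ and $\gamma\le1/4$.

**Theorem 5.**

*(i) Fix $M_0>0$ and a constant learning rate $0<\eta\le1/(KW^2)$. There is $b>0$, depending only on $\sigma,M_0,L_\chi,\Lambda,\Lambda''$, for which the following holds with probability at least $1-\rho$. Suppose that along the run Assumption 2 holds and all training losses are at most $M_0$. Then the first iterate $f_T$ with $\mathcal L_n(f_T)\le n^{-b\sqrt\gamma}$ satisfies*

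$$
\operatorname{err}(f_T)=O\big(n^{-b\sqrt\gamma}+\sqrt{\log(1/\rho)/n}\big).
$$

*The implied constant depends on $\gamma,\eta,c$, the preceding bounds and the column $\ell_1$-norms of $w$. It does not depend on $d$ or the width.*

*(ii) For every $n$ and $\gamma$, there is an instance with $c=2$, $d=2n+4$, $\sigma=W=L_\chi=1$ and $\Lambda,\Lambda'',\Lambda_\infty,\sqrt K\le4$, together with a rule for choosing embeddings, for which the following holds with probability at least $3/4$. For all learning rates $0<\eta_t\le1/(4\mathcal E_n(f_t))$, Assumption 2 holds at every iteration, all training losses are at most $\log2$, and*

$$
\operatorname{err}(f_t)\ge\tfrac1{16}(2n)^{-3\sqrt\gamma}\qquad\text{for every }t .
$$

The learning rates in (ii) include every $\eta_t\le1/2$, and hence those allowed by NS. Thus Assumption 2 guarantees a small constant error for ResFGB only when $n\ge\exp(\Omega(1/\sqrt\gamma))$. For Algorithm 1 on the same block class, $\tilde O(1/\gamma)$ examples suffice. Both statements concern the worst choice of embeddings consistent with Assumption 2.

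## 6. Conclusion

Under the weak learning condition of NS, residual networks can be grown at the minimax rate up to logarithms, and this rate involves only the complexity of one block. The original method does not attain it in the worst case.

Our guarantees are statistical. They keep the last layer fixed and assume a least-squares routine for one block, whose running time we do not analyze. We leave open the exact logarithmic factors and the optimal rate for general smooth losses.

# Appendix

## A. Auxiliary Lemmas

The first three lemmas are published results.

**Lemma A** (Latała and Oleszkiewicz, 1994; Ledoux and Talagrand, 1991).

*(i) For vectors $v_i$ in a normed space, $\mathbb E\|\sum\xi_iv_i\|^2\le2(\mathbb E\|\sum\xi_iv_i\|)^2$.*

*(ii) If $\chi$ is $L$-Lipschitz, $\chi(0)=0$ and $\mathcal V\subset\mathbb R^m$ is bounded, then*

$$
\mathbb E\sup_{v\in\mathcal V}\Big|\sum\xi_i\chi(v_i)\Big|\le2L\,\mathbb E\sup_{v\in\mathcal V}\Big|\sum\xi_iv_i\Big|.
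$$

A class $\alpha$-shatters points $\omega_1,\dots,\omega_m$ if there are levels $b_i$ such that, for every sign vector $\xi$, some member $v$ satisfies $\xi_i(v(\omega_i)-b_i)\ge\alpha$ for all $i$. Let $\operatorname{fat}_\alpha$ be the largest such $m$.

**Lemma B** (Alon et al., 1997). *Let $\Omega$ be finite and $0<\alpha\le1$. Every class in $[-1,1]^\Omega$ has a sup-norm $\alpha$-cover whose log-cardinality is at most $C(1+\operatorname{fat}_{\alpha/4})\log^2(2|\Omega|/\alpha)$.*

**Lemma C** (Koltchinskii and Panchenko, 2002; see Lemma E of NS). *Fix a class of predictors, and let $\mathfrak R_n$ be the Rademacher complexity of the set of their coordinates. With probability at least $1-\rho$, every $f$ in the class satisfies*

$$
\operatorname{err}(f)\le\frac1n\#\{i:m_f(x_i,y_i)\le1\}+Cc^2\mathfrak R_n+\sqrt{\frac{\log(1/\rho)}{2n}}.
$$

The last lemma applies the standard compression argument to our networks.

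**Lemma D.** *Fix $\lambda:\mathbb R^c\times[c]\to[0,1]$. With probability at least $1-\rho/2$ over $S$, every iterate of every possible run of Algorithm 1 satisfies*

$$
\mathbb E_\nu\lambda(f_t(X),Y)\le\frac2n\sum_i\lambda(f_t(x_i),y_i)+C\,\frac{Ms_t+\log(2/\rho)}n .
$$

*The same statement holds for the variant in Theorem 3.*

*Proof.* Encode a layer by $(k,a)$ and the two lists of triples $(i,j,v)$ that produced $h^k$ and $h^{k-1}$. The second list is absent if $k=0$. A *code* is a finite sequence of such records, and its size is $s=\sum2^k$.

A code of size $s$ contains at most $2s$ triples, and $s$ has at most $2^s$ ordered partitions. The number of codes of size $s$ is therefore at most

$$
N_s=(2|\mathcal A|)^s\big(cn(2n+1)\big)^{2s}\le\exp(CMs).
$$

Fix a code, and let $I$ be the set of sample indices in it. The code and $(x_i)_{i\in I}$ determine a network $f$ by induction on the layers. Indeed, once $\phi_t$ is known, we compute $\phi_t(x_i)$ for $i\in I$, apply $\mathrm{Fit}$ to the two lists, and obtain $\phi_{t+1}$. The teachers are not needed for this.

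Condition on the examples indexed by $I$. The variables $Z_i=\lambda(f(x_i),y_i)$ for $i\notin I$ are then independent, with mean $\mu=\mathbb E_\nu\lambda(f(X),Y)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-Z_i}\le e^{-\mu/2}$. By Markov's inequality, with probability at least $1-e^{-b}$,

$$
(n-|I|)\mu\le2\sum_{i\notin I}Z_i+2b .
$$

Take $b=\log(2^{s+2}N_s/\rho)$. The failure probabilities sum to at most $\rho/2$ over all codes of all sizes $s\ge0$. The claim follows from $|I|\mu\le2s$. ∎

## B. Proofs

### B.1. Proofs for Sections 3 and 4

*Proof of Proposition 1.* Let $\|u\|_\infty\le1/2$, and let $p$ be the softmax of $\zeta$. We use $\log x\le x-1$, and $e^x\le1+x+x^2$ for $|x|\le1$, to get

$$
\begin{aligned}
l(\zeta-u,y)-l(\zeta,y)&=\log\sum_jp_je^{u_y-u_j}\\
&\le-g^\top u+\sum_{j\ne y}p_j(u_y-u_j)^2
\le-g^\top u+2\sum_j|g_j|u_j^2 .
\end{aligned}
$$

Taking $u=\operatorname{clip}v$ and averaging over the sample gives

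$$
\mathcal L_n(f-u)\le\mathcal L_n(f)-2\mathcal E_n(f)\big(\langle\bar g,u\rangle_P-2\|u\|_P^2\big).
$$

Coordinatewise, $|u|\le|v|$ and $|u-v|=(|v|-\frac12)_+\le v^2/2$. The bracket is thus at least $\langle\bar g,v\rangle_P-3\|v\|_P^2$.

To account for $\Pi$, use shift invariance to assume $\max_j\zeta_j=0$. Then $\Pi(\zeta)_y\ge\zeta_y$, and

$$
\sum_je^{\Pi(\zeta)_j}\le\sum_je^{\zeta_j}+ce^{-M}\le\Big(1+\frac1n\Big)\sum_je^{\zeta_j}.
$$

So $\Pi$ increases the loss by at most $1/n$.

On $[-M,0]^c$ we have $\log(1+e^{-M})\le l\le M+\log c$. Together with (1) and $M>1$, this gives the remaining claims. ∎

*Proof of Proposition 2.* View $\mathcal H$ as a subset of $[-1,1]^{[n]\times[c]}$. Take any $N$ pairs $(i_a,j_a)$, of which $N_j$ have $j_a=j$. Jensen's inequality, Lemma A(i) and Assumption 1 give

$$
\begin{aligned}
\mathbb E\sup_{v\in\mathcal H}\sum_a\xi_av_{j_a}(z_{i_a})
&=\frac1{\sqrt K}\,\mathbb E\sup_\iota\Big(\sum_j\Big\|\sum_{a:j_a=j}\xi_a\iota(z_{i_a})\Big\|_2^2\Big)^{1/2}\\
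&\le\Big(\sum_j2R^2N_j\Big)^{1/2}=R\sqrt{2N}.
\end{aligned}
$$

If the pairs are $\alpha$-shattered, the left side is at least $N\alpha$. Hence $\operatorname{fat}_\alpha\le2R^2/\alpha^2$.

Let $\mathcal U=\{1,\frac12,\frac14,\dots\}\cap[4/\sqrt n,\infty)$. By Lemma B, for each $u\in\mathcal U$ there is a $u/4$-cover $\mathcal C_u$ with $\log|\mathcal C_u|\le CR^2M^2/u^2$. For $v\in\mathcal C_u$, put

$$
\Omega_{u,v}=\{|v-h|>3u/4\},\qquad p_u=\frac{\log|\mathcal C_u|+2/u^2}m .
$$

The probability that the $m$ draws miss some $\Omega_{u,v}$ of mass greater than $p_u$ is at most $\sum_u\exp(-2/u^2)<1/2$. Suppose this does not happen.

The sum of squared errors of $h$ on the rounded list is at most $m/(4n^2)\le1/(2n)$, so that of $h'$ is at most $1/n$. Therefore $|h'-h|\le2/\sqrt n\le u/2$ at every drawn pair.

Choose $v\in\mathcal C_u$ within $u/4$ of $h'$. The set $\Omega_{u,v}$ contains $\{|h'-h|>u\}$ and contains no drawn pair. It follows that $P(|h'-h|>u)\le p_u$.

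Since $|h'-h|\le2$, we have the pointwise bound

$$
(h'-h)^2\le\frac{64}n+\sum_{u\in\mathcal U}4u^2\,\mathbf 1[|h'-h|>u].
$$

Now integrate with respect to $P$, using $u^2p_u\le CR^2M^2/m$, $|\mathcal U|\le CM$ and $m\le2n$. ∎

*Proof of Proposition 3.* The bound $\|h^k-h\|^2\le J2^{-k}$ also holds for $k=-1$. By the triangle inequality, $\|\Delta^k\|^2\le6J2^{-k}$. Since $2^{Q-1}\ge n$,

$$
\sum_{k=0}^{Q-1}\langle u,\Delta^k\rangle=\langle u,h^{Q-1}\rangle\ge\theta-\sqrt{J/n}\ge\theta/2 .
$$

Choose $k$ with $\langle u,\Delta^k\rangle\ge\theta/(2Q)$, and put $a_*=\theta2^k/(72QJ)$.

From $\theta\le1$, $\theta/J\ge\theta^2/J\ge4/n$, $Q\le n$ and $2^k\le2n$, we get $1/(18n^2)\le a_*\le n$. So $\mathcal A$ contains some $a\in[a_*/2,a_*]$. For this $a$,

$$
a\langle u,\Delta^k\rangle-3a^2\|\Delta^k\|^2\ge\frac{a\theta}{2Q}-\frac{a\theta}{4Q}\ge\frac{a_*\theta}{8Q}=\frac{\theta^22^k}{576Q^2J}.\qquad∎
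$$

*Proof of Proposition 4.* The algorithm never changes the coordinates that hold $x$. We have

$$
-g_i^\top f^*(x_i)=\sum_{j\ne y_i}p_{f_t}(j|x_i)\big(f^*_{y_i}(x_i)-f^*_j(x_i)\big)\ge\delta r_i .
$$

Hence some component $v=U\iota/\sqrt K$ of $f^*$ satisfies $|\frac1n\sum_ig_i^\top v(z_i)|\ge\delta\mathcal E_n(f_t)$. By Cauchy–Schwarz and (1), the matrix (3) formed with this $\iota$ satisfies $\|A\|_F^2\ge K\delta^2\Gamma_n(f_t)^2/2$. Assumption 2 follows with $\gamma=K\delta^2/4$. Since $\sigma=W=1$, we get $\kappa=\delta^2/8$. ∎

### B.2. Empirical risk minimization and generalization bound

*Proof of Theorem 1.* Conditionally on the past, each $h^k$ violates $\|h^k-h\|_P^2\le J2^{-k}$ with probability at most $\rho/(2n^2)$, by Proposition 2. There are $nQ\le n^2$ pairs $(t,k)$. We work on the event that no violation occurs.

Fix $t<\tau$ and write $E=\mathcal E_n(f_t)$, so that $\mathcal E_*<E\le1$. By (1) and (4),

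$$
\theta:=\langle\bar g,h\rangle_P\ge\tfrac12\sqrt{\kappa E^{q-2}}.
$$

Since $Q^2J\le CR^2M^5$, a sufficiently large $C_1$ ensures

$$
\kappa E^{q-1}\ge2304\,Q^2J/n. \tag{5}
$$

In particular $\theta^2\ge4J/n$. Propositions 1 and 3 then give a pair $(k,a)$ with

$$
2^{-k}\big(\mathcal L_n(f_t)-\mathcal L_n(f^{k,a})\big)\ge\frac{\kappa E^{q-1}}{1152Q^2J}-\frac1n\ge\frac{\kappa E^{q-1}}{2304Q^2J}\ge\beta\mathcal L_n(f_t).
$$

The second inequality is (5). The third holds for large $C_2$, because $E^{q-2}\ge\mathcal E_*^{q-2}$ and $E\ge\mathcal L_n(f_t)/(3M)$.

The selected pair is at least as good, so

$$
\mathcal L_n(f_{t+1})\le(1-\beta2^{k_t})\mathcal L_n(f_t).
$$

Together with $\mathcal L_n(f_0)\le2M$, this proves the first claim.

Proposition 1 also gives $\mathcal L_n(f_\tau)\ge e^{-M}/2$. If $C_1\ge3C_2$, it follows that

$$
s_\tau\le\frac{M+\log(4M)}\beta\le\frac{3C_2R^2M^7}{\kappa\mathcal E_*^{q-2}}\le\frac{n\mathcal E_*}M .
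$$

If $\mathcal E_*<1$, this yields $\tau\le s_\tau<n$. Otherwise $\tau=0$. ∎

*Proof of Theorem 2.* Intersect the event of Theorem 1 with that of Lemma D for $\lambda=1-e^{-l}$. Since $\tau<n$, we have $\mathcal E_n(f_\tau)\le\mathcal E_*$. The choice of $\hat t$ gives

$$
\mathcal E_n(\hat f)+\frac{Ms_{\hat t}}n\le\mathcal E_n(f_\tau)+\frac{Ms_\tau}n\le2\mathcal E_* .
$$

Lemma D then yields $\mathcal E(\hat f)\le C(\mathcal E_*+\log(2/\rho)/n)$. This is the stated bound, since $1/(q-1)\le1$ lets us absorb the constant inside $\mathcal E_*$. The depth bound follows from $\hat t\le s_{\hat t}$. The other conclusions follow from (2) and $l\le3Mr$. ∎

*Proof of Theorem 3.* Work on the same event for the distillations, and on the event of Lemma D for $\lambda=\|\partial_\zeta l\|_2$. For a large constant $C_3$, put

$$
\Gamma_*=\max\left\{\epsilon_0,\Big(\frac{C_3cR^2M^6(1+\mathcal L_n(f_0))}{\kappa n}\Big)^{1/(q+1)}\right\}.
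$$

The claim is trivial unless $\Gamma_*<1$. Let $\tau$ now be the first $t<n$ with $\Gamma_n(f_t)\le\Gamma_*$, or $n$ if there is none.

Use the inner product $\langle u,v\rangle_n=\frac1n\sum_iu_i^\top v_i=c\langle u,v\rangle_P$. Then $\|g\|_n,\|h\|_n\le1$ and $\|h^k-h\|_n^2\le cJ2^{-k}$. For $t<\tau$, (4) gives

$$
\langle g,h\rangle_n\ge\sqrt{\kappa\Gamma_*^q}\ge2\sqrt{cJ/n}.
$$

By smoothness, subtracting $v$ decreases $\mathcal L_n$ by at least $\langle g,v\rangle_n-\frac12\|v\|_n^2$. Proposition 3, with $cJ$ in place of $J$, and the selection rule give

$$
\mathcal L_n(f_t)-\mathcal L_n(f_{t+1})\ge\frac{\kappa\Gamma_*^q\,2^{k_t}}{576\,cQ^2J}.
$$

Summing over $t<\tau$ and using $l\ge0$ yields $s_\tau\le n\Gamma_*/M<n$. Hence $\tau<n$, and $\Gamma_n(\hat f)+Ms_{\hat t}/n\le2\Gamma_*$. Lemma D and $\|\nabla_f\mathcal L(\hat f)\|_{L_1}\le\Gamma(\hat f)$ complete the proof. ∎

### B.3. Lower bound

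We adapt the unseen-points argument of Ehrenfeucht et al. (1989).

*Proof of Theorem 4.* Put

$$
\mu=\frac1{800}\min\Big\{1,\Big(\frac{R^2}{\gamma n}\Big)^{1/(q-1)}\Big\},\qquad\mu'=\frac{\epsilon^{1/q}}{40},\qquad N=\lceil16\mu n\rceil .
$$

Let $\mathcal X=\{-1,0,1,\dots,N\}$ and $\psi(x)=(x,0,0)$, and let $w$ select the last two coordinates. Let $\mathcal F$ consist of the scalar functions of $x$ with $|\iota|\le1$ and $\sum_x\iota(x)^2\le R^2$. Assumption 1 holds by Cauchy–Schwarz, since $\mathbb E\|\sum_{i\le m}\xi_i\mathbf e_{x_i}\|_2\le\sqrt m$ for standard basis vectors $\mathbf e_x$.

The distribution has three parts:

- the point $-1$ has mass $\mu'$ and a fair-coin label;
- each $x\in[N]$ has mass $\mu/N$ and a fixed label $b_x$;
- the point $0$ has the remaining mass and label $1$.

By Markov's inequality, with probability at least $3/4$ the sample has at most $8\mu n$ inputs in $[N]$ and at most $8\mu'n$ inputs equal to $-1$. We work on this event.

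*Statement 1.* Let $\theta^2=\min\{1,R^2/N\}$. We claim that

$$
\theta^2\ge\gamma5^q(8\mu)^{q-2}. \tag{6}
$$

This is clear if $\theta=1$. Otherwise $N\ge2$, so $N\le32\mu n$ and

$$
\theta^2\ge\frac{R^2}{32\mu n}\ge\frac{\gamma\,100^{q-1}}4(8\mu)^{q-2}.
$$

This implies (6), because $100^{q-1}\ge4\cdot5^q$ for $q\ge2$.

For any logits, split $\mathcal E_n=E_{-1}+E_0+E_+$ according to whether the input is $-1$, is $0$, or lies in $[N]$. Let $E$ be the largest of the three terms. Then $\Gamma_n=\sqrt2\,\mathcal E_n\le5E$.

- If $E=E_{-1}$, then $\Gamma_n^q\le(40\mu')^q=\epsilon$, and any embedding works.
- If $E=E_0$, the indicator of $0$ gives $\|A\|_F^2=2E^2\ge\gamma(5E)^q$.
- If $E=E_+$, take $\iota=\pm\theta$ on $[N]$ according to $b_x$, and $\iota=0$ elsewhere. Then $\|A\|_F^2=2\theta^2E^2\ge\gamma(5E)^q$, by (6) and $E\le8\mu$.

*Statement 2.* Draw the labels $b_x$ independently and uniformly. Condition on the sample and on the algorithm's randomness. At least $N/2$ points of $[N]$ are unseen, and the expected fraction of them with $m_{\hat f}\le0$ is at least $1/2$. This fraction is therefore at least $1/4$ with probability at least $1/3$. In that case $\operatorname{err}(\hat f)\ge\mu/8+\mu'/2$.

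Both statements thus hold with probability at least $1/4$ on average over $b$, and hence for some fixed $b$. ∎

### B.4. The original method

*Proof of Theorem 5(i).* We follow the margin analysis of NS, with a sharper bound on the total size of the layers. Write $L_t=\mathcal L_n(f_t)$, $\lambda=\sigma\sqrt\gamma/(1+M_0)$ and $\omega=n^{-b\sqrt\gamma}$.

The loss is $1$-smooth and $\eta KW^2\le1$. Together with Assumption 2 and (1), this gives

$$
L_t-L_{t+1}\ge\frac\eta2\|A_t\|_F^2,\qquad\|A_t\|_F\ge\lambda L_t .
$$

It follows that $1/L_{t+1}\ge1/L_t+\eta\lambda^2/2$, so $T=O(1/\omega)$. It also follows that

$$
\eta\|A_t\|_F\le\frac{2(L_t-L_{t+1})}{\lambda L_t}\le\frac2\lambda\log\frac{L_t}{L_{t+1}} .
$$

Sum this over $t\le T-2$, and use $\|A_t\|_F\le W\sqrt{2K}$ for the last step. We obtain

$$
\sum_{t<T}\eta\|A_t\|_F\le\frac2\lambda\log\frac1\omega+O(1). \tag{7}
$$

Layer $t$ subtracts $\eta A_tB_t\chi(V_t\phi_t)$. The rows of $\eta A_tB_t$ have $\ell_1$-norm at most $\eta\Lambda''\|A_t\|_F=O(1)$. Round these bounds up to multiples $\Lambda_t$ of $1/T$, which adds at most $1$ to their sum. The resulting profile $(T,\Lambda_0,\dots,\Lambda_{T-1})$ lies in a deterministic set of size $\exp(O(\omega^{-1}\log(2/\omega)))$.

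Fix a profile. Let $\mathfrak r_t=\mathbb E\sup|\frac1n\sum_i\xi_i\phi_t^j(x_i)|$, where the supremum is over coordinates $j$ and networks obeying the profile. Then $\mathfrak r_0\le\Lambda_\infty/\sqrt n$, and Lemma A(ii) gives $\mathfrak r_{t+1}\le(1+2L_\chi\Lambda\Lambda_t)\mathfrak r_t$. For the profile of the run, (7) implies

$$
\mathfrak r_T=O\big(n^{-1/2}\omega^{-4L_\chi\Lambda\Lambda''/\lambda}\big).
$$

Choose $0<b\le1/4$ with $16bL_\chi\Lambda\Lambda''(1+M_0)\le\sigma$. Then $\mathfrak r_T=O(n^{-1/4})$ and $\omega\ge n^{-1/4}$.

Apply Lemma C with a union bound over profiles. The empirical term is at most $L_T/\log(1+e^{-1})=O(\omega)$. The complexity term is $O(\mathfrak r_T)=O(\omega)$. The union bound adds $O(\sqrt{\log(2/\omega)/(\omega n)})=O(\omega)$. ∎

*Proof of Theorem 5(ii).* The embedding below stores a faint copy of the sample, and later layers amplify it.

Put $\theta=2\sqrt\gamma$ and $\pi=(2n)^{-3\theta/2}$. Write $z=(\zeta_1,\zeta_2,u,v,\tilde x)$ with $\tilde x\in\mathbb R^{2n}$, and let $w$ select $(\zeta_1,\zeta_2)$. Every label is $1$. There are $2n$ *rare* points $(0,0,0,1,\mathbf e_k)$, equally likely and of total mass $\pi/8$. The *common* point $(0,0,1,0,0)$ has the remaining mass. By Markov's inequality, with probability at least $3/4$ the fraction of rare examples is at most $\pi/2$. We work on this event.

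Let $\chi$ be truncation to $[0,1]$. Define $b_k=1/n$ if the $k$-th rare point is in the sample, and $b_k=0$ otherwise, so that $\|b\|_1\le1$. At every iteration, use

$$
\iota(z)=\chi(\zeta_1-\zeta_2+u)-(1-\theta)\chi(u)+\chi(b^\top\tilde x)-\frac{\chi(v)}{2n}.
$$

This embedding obeys the stated norm bounds. ResFGB changes only $(\zeta_1,\zeta_2)$, and it updates the margin $m=\zeta_1-\zeta_2$ by

$$
m\leftarrow m+a_t\iota,\qquad a_t=\frac{2\eta_t}n\sum_ir_i\iota(z_i).
$$

By induction, $m\ge0$ and $0<\iota\le2$ on the sample. Hence the training losses are at most $\log2$, and $0<a_t\le4\eta_t\mathcal E_n(f_t)\le1$. Put $S_t=\sum_{t'<t}a_{t'}$. The three kinds of points evolve as follows.

- At the common point, $\iota=\theta$ and $m=\theta S_t$.
- At a seen rare point, $\iota=\chi(m)+1/(2n)$. While $m\le1$, each step multiplies $m+1/(2n)$ by $1+a_t\ge2^{a_t}$. So $\iota\ge\min\{1,2^{S_t}/(2n)\}$.
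- At an unseen rare point, $m=-S_t/(2n)\le0$.

At least $n$ rare points are unseen. Therefore $\operatorname{err}(f_t)\ge\pi/16$ for every $t$, which is the claimed bound.

It remains to check Assumption 2. If $S_t\ge\log_2(2n)$, then $\iota\ge\theta$ on the whole sample. Otherwise the common point has $r\ge e^{-\theta S_t}/2\ge\pi/2$. It then contributes at least $\pi/4$ to $\mathcal E_n(f_t)$, while the rare points contribute at most $\pi/4$. In both cases $\frac1n\sum_ir_i\iota(z_i)\ge\theta\mathcal E_n(f_t)/2$. Consequently,

$$
\|A_t\|_F^2=2\Big(\frac1n\sum_ir_i\iota(z_i)\Big)^2\ge2\gamma\,\mathcal E_n(f_t)^2=\gamma\,\Gamma_n(f_t)^2.\qquad∎
$$
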